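# Private Covariance-Aware Mean Estimation Is as Hard as Matrix Multiplication and Needs Quadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample mean of a $d$-dimensional Gaussian has optimal Mahalanobis error, and computing it takes only a running sum. Brown, Hopkins, and Smith (2023) and Duchi, Haque, and Kuditipudi (2023) showed that efficient differentially private algorithms need barely more samples. Their algorithms, however, multiply, invert, and store $d\times d$ matrices. We prove that privacy forces these costs.

Consider any $(\varepsilon,\delta)$-private algorithm that uses real arithmetic, square roots, and comparisons, and that has bounded Mahalanobis error on all nonsingular Gaussians with probability $2/3$. It must perform $\Omega(d^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication. If it reads the data once, it must keep $d^2/8$ real numbers in memory. Both bounds hold for every sample size $n$, every finite $\varepsilon$, and every $\delta<2/(3n)$. For standard parameters, both exponents are tight.

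We also give a model-independent reduction that turns any private estimator into a test for the consistency of a linear system. It yields an unconditional bound at finite precision. With $\tilde O(d)$ samples and polylogarithmic word length, every private one-pass algorithm needs $\tilde\Omega(d^2)$ bits, while the sample mean needs $\tilde O(d)$.

## 1 Introduction

This paper asks how much time and memory differential privacy adds to the following task.

**Problem 1 (Covariance-Aware Mean Estimation).** The input is $n$ independent samples from $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$, where $\mu$ and $\Sigma\succ0$ are unknown. The goal is a vector $\hat\mu$ whose error $\|\hat\mu-\mu\|_\Sigma=\|\Sigma^{-1/2}(\hat\mu-\mu)\|_2$ is at most $\alpha$.

An algorithm is *$(\alpha,\beta)$-accurate* on a family of Gaussians if it meets this goal with probability at least $\beta$ on every member. It may also output $\mathtt{FAIL}$.

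**Definition 2 (Differential Privacy [DMNS06]).** Two data sets are *adjacent* if they differ in one record. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-private* if $\Pr[\mathcal A(x)\in E]\le e^\varepsilon\Pr[\mathcal A(x')\in E]+\delta$ for all adjacent $x,x'$ and all events $E$.

Estimating the covariance privately takes about $d^{3/2}$ samples [KMS22]. Brown, Gaboardi, Smith, Ullman, and Zakynthinou [BGSUZ21] found that Problem 1 escapes this cost: $\tilde O(d)$ samples suffice. Brown, Hopkins, and Smith [BHS23] ("BHS") and Duchi, Haque, and Kuditipudi [DHK23] then achieved this in polynomial time. The BHS algorithm takes time about $nd^{\omega-1}$.

A computational gap remained. The sample mean takes time $O(nd)$ and $d$ registers, and it never looks at the covariance. One could hope that a private estimator can avoid computing with the covariance, just as it can avoid releasing it. Our main result rules this out.

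**Theorem 3 (Informal, see Theorem 6).** *Let $\varepsilon$ and $\alpha$ be finite and let $\delta<\beta/n$. Every $(\varepsilon,\delta)$-private arithmetic algorithm that is $(\alpha,\beta)$-accurate on all nonsingular Gaussians performs $\Omega(d^\omega)$ multiplications, divisions, and square roots. If it makes one pass over the data, it uses at least $d^2/8$ registers.*

The threshold on $\delta$ is sharp. Publishing a uniformly random record with probability $\beta'$ is $(0,\beta'/n)$-private. For every $\beta<\beta'$ it is also $(\alpha,\beta)$-accurate for some finite $\alpha$. So no algorithm below our bounds has a better $\delta$ than the one that publishes a record.

The resource bounds are tight as well (Proposition 15). Hence the exponent of private covariance-aware mean estimation is exactly $\omega$, and the BHS algorithm attains it. Since $\alpha$ is arbitrary, the theorem also applies to privately producing one synthetic Gaussian sample [IKM25], or one point in the convex hull of the data.

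Our second result shows that the memory cost is not an artifact of exact arithmetic. It places no restriction on the operations an algorithm may use.

**Theorem 4 (Informal, see Theorem 11).** *Let $n=\tilde O(d)$, $\varepsilon=O(1)$, and $\delta\le1/(4n)$. There is a family of Gaussians on which the sample mean can be computed in one pass with $\tilde O(d)$ bits, but on which every $(\varepsilon,\delta)$-private one-pass algorithm with error $\mathrm{poly}(d)$ needs $\tilde\Omega(d^2)$ bits.*

In both theorems only the final output has to be private. The memory may contain raw records.

### 1.1 Our Techniques

**Background: Where the Time Goes.** On typical data, BHS release the sample mean plus Gaussian noise shaped like the empirical covariance. This noise is a random linear combination of the records, so it is cheap to generate. The expensive step is the search for outliers. If all records but one lie on a hyperplane, a linear combination that uses the remaining record leaves the hyperplane and exposes it.

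**Privacy Forces a Degeneracy Test.** We show that every algorithm meets this obstacle. Suppose its output is differentiable at typical data sets that lie on a hyperplane. An accurate output follows the hyperplane when all records move together, so it responds linearly to some single record. Moving that record by far more than the data's thickness then produces an output that would otherwise almost never occur. A private algorithm must therefore compute some nonzero function that vanishes on degenerate data.

**Degeneracy Tests Are Expensive.** We run such a computation on a matrix built from $d$ rank-one pieces of widely separated sizes. Each intermediate value then behaves like a monomial in the pivots of Gaussian elimination, and a symmetry argument shows that every pivot occurs. Third derivatives of these monomials contain the matrix multiplication tensor. For memory, we adapt Raz's argument for parity learning [Raz16], counting dimensions where he estimates probabilities.

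**Two Hidden Equations.** Finite-precision algorithms need not be differentiable, so they call for a different idea. We place the data near a subspace of codimension two, which gives each record a small residual in $\mathbb R^2$. A reduction can choose one defining equation itself and take the other from its input. Suppose it cannot detect errors in the input equation. Then, for every direction $u$, the $u$-component of the output's residual ignores changes perpendicular to $u$.

Now move one record a long way, almost perpendicular to $u$. This relates the $u$-component of the output to its component in a nearby direction. Privacy says that these two components behave alike. It follows that the output ignores each record's $u$-component too, which contradicts accuracy.

### 1.2 Scope of the Results

The time bound is proved in the algebraic model in which $\omega$ is defined. It uses accuracy on arbitrarily ill-conditioned Gaussians, a guarantee that BHS provide. It exceeds the cost of reading $\tilde O(d)$ samples only if $\omega>2$, which is open; a recent preprint announces $\omega\le9/4$ [Ope26a]. For running time on a word RAM we prove only a reduction (Lemma 13).

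Both memory bounds are unconditional and concern one pass. The register bound holds for all $n$. The bit bound separates private from nonprivate estimation only when $n\ll d^{3/2}$.

### 1.3 Related Work

**Private Estimation.** Later efficient algorithms extend the BHS approach to regression [BHH+24] and sharpen its sample complexity [ABMT25]. Diakonikolas, Hopkins, Pensia, and Tiegel [DHPT24] give low-degree evidence that polynomial time cannot attain the optimal sample complexity for all parameters. Gaucher et al. [GLSUZ26] show that an unknown covariance costs samples when error is Euclidean. We know of no earlier unconditional time or memory bound for Problem 1 beyond the sizes of its input and output.

**Computational Costs of Privacy.** Cryptographic assumptions give time lower bounds for private query release [DNRRV09] and a space separation for a specially constructed problem [DSWZ23]. Epasto, Lyu, and Manurangsi [ELM26] prove unconditional space bounds for user-level private streaming problems such as counting distinct elements. Our bounds concern i.i.d. data, one record per person, and a single release.

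**Algebraic Complexity.** Baur and Strassen [BS83] proved that the determinant is as hard as matrix multiplication. Andrews [And22], building on Andrews and Forbes [AF22], extended this to every nonzero polynomial in a determinantal ideal. Section 4 follows their plan of degenerating to principal minors and extracting a trace. Our direct proof also covers square roots.

**Memory and Linear Systems.** Beyond [Raz16], the closest works give lower bounds for streaming regression [DKS19, SSV19]. A recent preprint [Ope26b] shows that, with $O(d^2)$ bits, recovering a vector to precision $r$ takes $\Omega(d\log(1/r))$ exact Gaussian equations. Claim 19 is a variant of that theorem for small success probabilities and arbitrary memory. We prove it for completeness and do not claim the underlying phenomenon as new.

## 2 Main Results and Analysis

### 2.1 Arithmetic Programs

**Definition 5 (Arithmetic Program).** An *arithmetic program* is a countable tree that operates on a data set $x\in\mathbb R^{n\times d}$ and on real *coins*. The coins have an arbitrary distribution independent of $x$.

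- A computation node produces a *value*. This is an input entry, a coin, a real constant, or one of $u\pm v$, $uv$, $u/v$, $\sqrt u$ for earlier values $u,v$.
- A branching node tests the sign of a value.
- A leaf outputs $d$ values or $\mathtt{FAIL}$.

The program never divides by zero or takes the root of a negative number, and it halts almost surely on each input. Its *cost* is the largest number of multiplications, divisions, and square roots in an execution.

The program *streams with $W$ registers* if each execution splits into stages $1,\dots,n$. Stage $t$ has access only to the record $x_t$, coins, constants, its own values, and $W$ values passed on by stage $t-1$.

Additions, comparisons, and the position in the tree are free. In particular, so is rounding.

**Theorem 6 (Main Theorem).** *Let $d\ge3$, let $\varepsilon,\alpha<\infty$, and let $\delta<\beta/n$. Let $\mathcal A$ be an $(\varepsilon,\delta)$-private arithmetic program that is $(\alpha,\beta)$-accurate on all nonsingular Gaussians.*

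- *The cost of $\mathcal A$ is at least $(\lfloor d/3\rfloor^\omega-6d)/12$.*
- *If $\mathcal A$ streams with $W$ registers, then $W\ge d^2/8$.*

Let $Z$ be the set of data sets whose records lie on a common affine hyperplane. For $a\in\mathbb R^{d-1}$, write $\bar a=(a,1)$. Given $p=(\theta,a_1,\dots,a_n)$ with $\theta=(\theta',\theta_d)\in\mathbb R^d$, and given $s\in\mathbb R^n$, let $x(p,s)$ be the data set with records
$$x_t=(a_t,\ \langle\theta,\bar a_t\rangle+s_t).$$
Thus $x(p):=x(p,0)$ lies in $Z$.

**Definition 7 (Detecting Degeneracy).** A program *detects degeneracy* if the following holds for some fixed coins and some $x^0=x(p^0)$ with $\bar a_1,\dots,\bar a_d$ linearly independent. The execution on $x^0$ has an initial segment whose values are analytic functions of the input near $x^0$, and:

1. each value before the last is either nonzero at $x^0$ or identically zero near $x^0$;
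2. the last value $f$ is not identically zero near $x^0$, but vanishes on $Z$ near $x^0$.

In such a segment we replace identically zero values by the constant $0$. All remaining divisors and radicands are then nonzero at $x^0$.

Theorem 6 follows at once from the next three lemmas, which we prove in Sections 3, 4, and 5.

**Lemma 8.** *Under the hypotheses of Theorem 6, $\mathcal A$ detects degeneracy.*

**Lemma 9.** *If a program of cost $T$ detects degeneracy, then $\lfloor d/3\rfloor^\omega\le12T+6d$.*

**Lemma 10.** *If a program that streams with $W$ registers detects degeneracy, then $W\ge d^2/8$.*

### 2.2 Finite Precision

An *$S$-bit streaming algorithm* has a state in $\{0,1\}^S$. At time $t$, the new state is an arbitrary measurable function of $t$, the old state, the exact record $x_t$, and a random string. The string does not count toward memory. The output is a function of the final state and the string.

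Let $\mathcal G_\kappa$ be the family of Gaussians with $\|\mu\|_2\le\kappa$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. On this family, a rounded running sum computes the sample mean to negligible error with $O(d\log(\kappa n))$ bits.

**Theorem 11.** *There are absolute constants $c,C>0$ such that the following holds. Let $n\ge d\ge40$, $\alpha\ge1$, $\delta\le1/(4n)$, and*
$$\log\kappa\ge C\big((n/d)^2+(n/d)\log n+\varepsilon+\log\alpha\big).$$
*Every $(\varepsilon,\delta)$-private $S$-bit streaming algorithm that is $(\alpha,2/3)$-accurate on $\mathcal G_\kappa$ satisfies*
$$S\ge c\,(d/n)^2\cdot d^2\log\kappa .$$

The proof passes through a problem that does not involve privacy.

**Problem 12 (Checking an Equation).** Fix an index $i$, a number $\tau>0$, and a distribution over positive definite matrices $\Sigma_0\in\mathbb R^{k\times k}$, called the *design*. Draw $\Sigma_0$, and then independently draw $\theta\sim\mathcal N(0,I_k)$ and $a_1,\dots,a_n\sim\mathcal N(0,\Sigma_0)$. A tester receives the equations $(a_t,b_t)$ with labels $b_t=\langle\theta,a_t\rangle$, either unchanged or with $\tau$ added to $b_i$. Its *advantage* is the absolute difference between its acceptance probabilities in the two cases.

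**Lemma 13.** *Let $k=d-2$, $\delta\le1/(4n)$, and $0<\sigma\le10^{-4}/\alpha$. Fix any design. Draw $\Sigma_0$ from it, and draw $\Theta\in\mathbb R^{2\times k}$ and $\nu\in\mathbb R^2$ with independent standard normal entries. These define a random Gaussian, whose samples are*
$$(a,\ \Theta a+\nu+\sigma g),\qquad a\sim\mathcal N(0,\Sigma_0),\quad g\sim\mathcal N(0,I_2).\tag{1}$$
*Suppose an $(\varepsilon,\delta)$-private algorithm has error at most $\alpha$ on this Gaussian with overall probability at least $0.6$. Then, for some $i$ and some $\tau\le10^5e^\varepsilon\alpha n\sigma$, there is a tester with advantage at least $1/(10n)$.*

*The tester converts each equation into one record using $O(d)$ operations and runs the algorithm once. It then checks whether an affine function of the output lies in an interval.*

**Lemma 14.** *There is an absolute constant $C_1$ such that the following holds. Let $n\ge k\ge32$ and $\Sigma_0=I$. If*
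$$\log(1/\tau)\ge C_1\big((n/k)\log n+(n/k)^2(1+S/k^2)\big),$$
*then every $S$-bit streaming tester has advantage at most $1/(20n)$.*

We prove these lemmas in Sections 6 and 7.

*Proof of Theorem 11.* Take $\Sigma_0=I$ and $\sigma=\kappa^{-1/4}$. The Gaussian (1) has mean $(0,\nu)$ and covariance $\Gamma\Gamma^T$, where $\Gamma=\begin{pmatrix}I&0\\ \Theta&\sigma I\end{pmatrix}$. Both $\|\Gamma\|$ and $\sigma\|\Gamma^{-1}\|$ are at most $1+\|\Theta\|$.

By Markov's inequality, $\|\Theta\|_F^2+\|\nu\|^2\le20d$ with probability at least $0.9$. For large $C$, the Gaussian then belongs to $\mathcal G_\kappa$. So the algorithm succeeds with overall probability at least $0.6$.

Lemma 13 gives a tester with advantage at least $1/(10n)$ and with $\tau\le\kappa^{-1/8}$. The tester keeps no state of its own, so it uses $S$ bits. The hypothesis of Lemma 14 must therefore fail:
$$\tfrac18\log\kappa<C_1\big((n/k)\log n+(n/k)^2(1+S/k^2)\big).$$
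For large $C$, the terms without $S$ contribute at most $\frac1{16}\log\kappa$. The bound on $S$ follows. ∎

### 2.3 Matching Upper Bounds

**Proposition 15.** *Fix $\varepsilon\in(0,1)$, let $\delta=n^{-2}$, and suppose $C_\varepsilon d\log n\le n\le d^{O(1)}$. There is an $(\varepsilon,\delta)$-private arithmetic program that is $(O(\sqrt{d/n}),2/3)$-accurate on all nonsingular Gaussians. It has cost $d^{\omega+o(1)}$, performs $O(nd)+d^{\omega+o(1)}$ operations in all, and streams with $O(d^2\log n)$ registers. On $\mathcal G_\kappa$, the same accuracy is possible with $O(d^2\log n\log(\kappa n))$ bits.*

*Proof.* Form $N=\Theta_\varepsilon(d\log n)$ disjoint groups of $\ell=\lfloor n/N\rfloor$ records. Store their means and run the BHS algorithm on them (Fact 23). Each record affects at most one mean, so privacy is preserved. The means are independent draws from $\mathcal N(\mu,\Sigma/\ell)$, so the error is $O(\sqrt{d/(N\ell)})$. With its noise supplied as coins, the BHS algorithm is an arithmetic program with $d^{\omega+o(1)}$ operations.

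For the bit bound, clip each input coordinate to $[-\kappa n,\kappa n]$ and round it to a multiple of $(\kappa n)^{-4}$. At the end, add independent $\mathcal N(0,I/(\kappa n))$ noise to each group mean. The results are jointly within total variation distance $o(1)$ of independent Gaussians with mean $\mu$ and a common covariance at most $2\Sigma/\ell$. The same analysis applies. ∎

## 3 Private Programs Detect Degeneracy

*Proof of Lemma 8.* Fix the coins and an input $x^0$, and follow the execution. Call a value *regular* if it is nonzero at $x^0$ or identically zero near $x^0$. As long as all earlier values are regular, nearby inputs follow the same path and the next value is analytic near $x^0$.

Draw $p$ with independent standard normal entries and run the program on $x(p)$. There are two cases.

**Case 1: an irregular value occurs with positive probability.** The tree is countable. So, for some fixed coins and some node, the set of $p$ for which that node produces the first irregular value has positive measure. This set is semialgebraic, and hence contains an open ball (Fact 21).

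For $p^0$ in this ball, the node's value $f$ is analytic and not identically zero near $x(p^0)$, while $f(x(p))=0$ for all $p$ near $p^0$. If $n\le d$, we could choose $p^0$ with all the $\bar a_t$ linearly independent. The points $x(p)$ would then fill a neighborhood of $x(p^0)$, which is impossible.

So $n>d$, and we choose $p^0$ with $\bar a_1,\dots,\bar a_d$ linearly independent. The first $d$ records determine the hyperplane. Hence every point of $Z$ near $x(p^0)$ equals $x(p)$ for some $p$ near $p^0$, and the program detects degeneracy.

**Case 2: almost surely all values are regular.** We derive a contradiction. Write the output on $x(p,s)$ as $(\hat a,\hat b)\in\mathbb R^{d-1}\times\mathbb R$, and define its residual
$$R(s)=\hat b-\langle\theta',\hat a\rangle-\theta_d .$$
Set $R=\infty$ on $\mathtt{FAIL}$. Almost surely, $R$ is either analytic or identically infinite near $s=0$. In the first case let $c_i=\partial R/\partial s_i(0)$.

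Let $g\sim\mathcal N(0,I_n)$ and $\sigma>0$. Given $\theta$, the data set $x(p,\sigma g)$ is a sample from a nonsingular Gaussian, under which $b-\langle\theta',a\rangle$ has mean $\theta_d$ and variance $\sigma^2$. Accuracy gives $\Pr[|R(\sigma g)|\le\alpha\sigma]\ge\beta$. Letting $\sigma\to0$, we obtain $\Pr[R(0)=0]\ge\beta$.

With everything else fixed, the derivative of $R(0)$ with respect to $\theta_d$ is $\sum_ic_i-1$. Zeros at which this derivative is nonzero are isolated, so they have probability zero. Thus $\sum_ic_i=1$ almost surely on the event $R(0)=0$. For some $i$, therefore,
$$\Pr[R(0)=0,\ c_i\ne0]\ge\beta/n.\tag{2}$$

Compare the adjacent data sets $x(p,\sigma g)$ and $x(p,\sigma g+\sqrt\sigma e_i)$ on the event $\sigma^{2/3}\le|R|\le\sigma^{1/3}$. On the first, the residual is either $O(\sigma)$ or bounded away from zero, so the probability of the event tends to $0$. On the second, $R=c_i\sqrt\sigma+O(\sigma)$ whenever $R(0)=0$. By (2), the probability has lower limit at least $\beta/n$.

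Apply privacy for each fixed $(p,g)$, average, and let $\sigma\to0$. This gives $\beta/n\le\delta$, a contradiction. ∎

## 4 Detecting Degeneracy Requires Matrix Multiplication

Fix a segment as in Definition 7. Introduce indeterminates forming a vector $\mu$ of length $d$, an $n\times d$ matrix $G$ with columns $g_k$, a $d\times d$ matrix $H$ with rows $h_k^T$, and scalars $z_1,\dots,z_d$. We evaluate the segment on
$$X=\mathbf 1\mu^T+\sum_{k=1}^dz_k\,g_kh_k^T,$$
treating each $z_k$ as infinitely smaller than its predecessors.

Formally, let $\mathbb K_0$ be the algebraic closure of $\mathbb R(\mu,G,H)$. Let $\mathbb K_k$ be the field of Puiseux series in $z_k$ over $\mathbb K_{k-1}$, and put $\mathbb K=\mathbb K_d$. These fields are algebraically closed.

Each nonzero $u\in\mathbb K$ has a *leading term* $cz^{\lambda(u)}$, with $c\in\mathbb K_0$ and $\lambda(u)\in\mathbb Q^d$. To find it, take the lowest power of $z_d$, then the lowest power of $z_{d-1}$ in its coefficient, and so on. Order $\mathbb Q^d$ lexicographically in the same way.

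Call $u$ *bounded* if $\lambda(u)\ge0$ and *infinitesimal* if $\lambda(u)>0$. Zero counts as both. Discarding infinitesimals defines a ring homomorphism from the bounded elements to $\mathbb K_0$, which we call the *residue*.

### 4.1 Every Scale Appears in a Leading Term

**Claim 16.** *The values of the segment can be identified with elements of $\mathbb K$ so that the input is $X$, every instruction holds for some choice of square roots, and the last value satisfies $f\ne0$ and $\lambda_d(f)>0$.*

*Proof.* The polynomial map $(\mu,G,H,z)\mapsto X$ is onto $\mathbb R^{n\times d}$, so it is a submersion on a dense open set. Since $x^0\in Z$, the map takes the value $x^0$ at a real point with $z_d=0$. Compose the values with the map near that point. This gives Nash germs, meaning germs that are both analytic and algebraic, and it keeps nonzero values nonzero.

Expand these germs as power series in $z_d$. Their coefficients lie in the ring of Nash germs in the other variables. That ring is an integral domain algebraic over the polynomials (Fact 21), so it embeds in $\mathbb K_{d-1}$ by a map fixing the polynomials. We obtain an injective homomorphism into $\mathbb K_{d-1}[[z_d]]\subseteq\mathbb K$.

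Finally, $X\in Z$ whenever $z_d=0$. So the series for $f$ has no constant term. ∎

**Claim 17.** *For every $r\in[d]$, some nonzero value $u^{(r)}$ has $\lambda_r(u^{(r)})\ne0$.*

*Proof.* Let $F\subseteq\mathbb K_{r-1}$ be the algebraic closure of the field generated over $\mathbb R$ by $\mu$ and by $(z_k,g_k,h_k)$ for $k<r$. Let $\mathcal R\subseteq\mathbb K$ be the ring of power series in $z_r,\dots,z_d$ with the following properties:

- the coefficients are polynomials over $F$ in $(g_k,h_k)_{k\ge r}$;
- the constant term lies in $F$;
- the series is invariant under permutations of the triples $(z_k,g_k,h_k)$, $k\ge r$.

This ring contains the real constants and the entries of $X$. If an element has a nonzero constant term, then $\mathcal R$ also contains its inverse and both its square roots.

Since $\lambda_d(f)>0$, some nonzero value is not an element of $\mathcal R$ with nonzero constant term. Let $u$ be the first one. The closure properties show that $u\in\mathcal R$, so its constant term is zero.

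The set of monomials of $u$ is symmetric in $z_r,\dots,z_d$. Hence $\lambda_r(u)\ge\dots\ge\lambda_d(u)\ge0$, because otherwise swapping two adjacent exponents would give a lower monomial. These exponents are not all zero, so $\lambda_r(u)>0$. ∎

By Claim 17, we can choose real weights $w_r$ so that every coordinate of $\Lambda=\sum_rw_r\lambda(u^{(r)})$ is nonzero.

### 4.2 The Cubic Terms Multiply Matrices (Proof of Lemma 9)

**Perturbing the input.** Let $Y$ be a $d\times d$ matrix of new variables. Factor $I+Y=L\Delta U$ in power series, with $L$ lower unitriangular, $U$ upper unitriangular, and $\Delta=\mathrm{diag}(\Delta_1,\dots,\Delta_d)$. Put $D=\mathrm{diag}(z_k^{1/2})$ and
$$G'=GDLD^{-1},\qquad H'=D^{-1}UDH .$$
The ratio $D_i/D_j$ is infinitesimal for $i>j$. So $G'-G$ and $H'-H$ are series in $Y$ with infinitesimal coefficients and no constant term.

The partial derivatives in the entries of $G$ and $H$ extend to $\mathbb K_0$ and act on $\mathbb K$ coefficient by coefficient. Together with the operators $z_k\,\partial/\partial z_k$, they form a family $\partial$ of commuting derivations. None of them lowers $\lambda$.

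Assign to these derivations the increments $\eta=(G'-G,\ H'-H,\ (\log\Delta_k)_k)$. Define $\Phi:\mathbb K\to\mathbb K[[Y]]$ by the Taylor formula
$$\Phi(u)=\sum_{\iota}\frac{\eta^\iota}{\iota!}\,\partial^\iota u,$$
where $\iota$ ranges over multi-indices. By the Leibniz rule, $\Phi$ is a ring homomorphism. It fixes $\mu$ and sends $G,H,z_k$ to $G',H',z_k\Delta_k$. Therefore
$$\Phi(X)=\mathbf 1\mu^T+GD(I+Y)DH,$$
which is affine in $Y$.

For $u\neq0$, all coefficients of $\Phi(u)/u$ are bounded. Terms involving $G'-G$ or $H'-H$ are infinitesimal, and $z_k\,\partial/\partial z_k$ multiplies the leading term of $u$ by $\lambda_k(u)$. So $\Phi(u)/u$ has residue $\prod_k\Delta_k^{\lambda_k(u)}$. Consequently the series
$$P=\sum_{r=1}^dw_r\log\frac{\Phi(u^{(r)})}{u^{(r)}}\quad\text{has residue}\quad\sum_{k=1}^d\Lambda_k\log\Delta_k.\tag{3}$$

**The cubic part has low rank.** The images of the values under $\Phi$ obey the program's instructions. Thus $P$ is built from affine functions of $Y$ by linear combinations and at most $2T+d$ further steps. Each such step either multiplies two series, or substitutes a series with its constant term removed into a univariate power series. A division takes two steps, and a root or logarithm takes one.

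To a product $AB$, associate the product of the linear parts of $A$ and $B$. To a substitution of $A$, associate the square of its linear part. By induction, the quadratic and cubic parts of every series lie in the ideal generated by these quadratic forms. The cubic part of $P$ is therefore a sum of at most $2T+d$ products of three linear forms.

**Extracting matrix multiplication.** Let $m=\lfloor d/3\rfloor$. Specialize $Y$, with $m\times m$ variable matrices $A,B,C$, so that
$$I+Y=\begin{pmatrix}I&A&0\\0&I&B\\C&0&I\end{pmatrix}\oplus I_{d-3m}.$$
The part of $P$ that is trilinear in $(A,B,C)$ is a tensor with bounded entries. Its rank over $\mathbb K$ is at most $6(2T+d)$.

The pivots outside the third block equal $1$, and the Schur complement in that block is $I+CAB$. Hence $\Delta_{2m+k}=1+(CAB)_{kk}$ for $k\le m$, up to terms of degree at least six. By (3), the residue of our tensor is
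$$\sum_{k=1}^m\Lambda_{2m+k}(CAB)_{kk}.$$
Rescaling the rows of $C$ turns this into $\mathrm{tr}(CAB)$, the matrix multiplication tensor.

A bound on border rank is expressed by polynomial equations with rational coefficients, and taking residues preserves such equations. So $m\times m$ matrix multiplication has border rank at most $12T+6d$. Fact 22 gives $m^\omega\le12T+6d$. ∎

## 5 Detecting Degeneracy Requires Quadratic Memory

Suppose a program with $W<d^2/8$ registers detects degeneracy. Let $m_t$ be the vector of values passed on by stage $t$ of the segment, with $m_0$ constant. Near $x^0$ we have $m_t=\psi_t(m_{t-1},x_t)$ for analytic maps $\psi_t$. Likewise, $f$ is an analytic function of $(m_{t-1},x_t)$ for some $t$.

Restrict to inputs $x(p)$ and take differentials with respect to $p=(\theta,a_1,\dots,a_n)$. Define
$$N_t=\{v\in\mathbb R^d:\ \langle v,\mathrm d\theta\rangle\in\mathrm{span}(\mathrm dm_t)\}.$$
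These are the directions in which the memory determines $\theta$ to first order. The space $N_t$ depends only on $\theta,a_1,\dots,a_t$, and $N_0=\{0\}$.

We have $\mathrm dx_t=(\mathrm da_t,\ \langle\theta',\mathrm da_t\rangle+\langle\bar a_t,\mathrm d\theta\rangle)$, and $\mathrm dm_{t-1}$ does not involve $\mathrm da_t$. Comparing coefficients shows that
$$\langle\zeta,\mathrm dx_t\rangle+\langle v,\mathrm d\theta\rangle\in\mathrm{span}(\mathrm dm_{t-1})\ \Longrightarrow\ \zeta=c(-\theta',1)\ \text{ and }\ v+c\bar a_t\in N_{t-1}\tag{4}$$
for some scalar $c$. In particular, $N_t\subseteq N_{t-1}+\mathbb R\bar a_t$.

### 5.1 The Memory Does Not Determine the Hyperplane

**Claim 18.** *On a dense open set of $p$ near $p^0$, every $N_t$ is a proper subspace.*

*Proof.* Work on the dense open set where the ranks of all maps $m_t$ and $(\theta,m_t)$, and the dimensions of all spaces $N_s\cap N_t$, are locally constant. There the spaces $N_t$ vary smoothly.

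Let $j$ be an integer nearest to $(d+1)/4$. If the claim fails, there is a first $t$ with $\dim N_t=j$. Let $\mathcal F$ be a local fiber of $\Psi=(\theta,m_t)$, so that
$$\dim\mathcal F\ge n(d-1)-W.$$
By the constant rank theorem, the local image of $\Psi$ is a manifold whose tangent space is the image of $\mathrm d\Psi$. This tangent space determines $N_t$. Hence $N_t$ is constant along $\mathcal F$.

As $s$ goes from $0$ to $t$, the dimension of $N_s\cap N_t$ goes from $0$ to $j$. It rises by at most one at each step, and it can rise at step $s$ only if
$$\bar a_s\in N_{s-1}+N_t.\tag{5}$$
So for at least $j$ indices $s$, condition (5) holds throughout a neighborhood. The space in (5) has dimension at most $2j-1$.

Let $V_s$ consist of the tangent vectors to $\mathcal F$ that leave $a_1,\dots,a_s$ fixed. Then $V_n=\{0\}$, and always $\dim V_{s-1}-\dim V_s\le d-1$. Along a vector in $V_{s-1}$, both $N_{s-1}$ and $N_t$ have zero derivative. If (5) holds, the derivative of $\bar a_s$ therefore lies in $N_{s-1}+N_t$. Its last coordinate is zero, so it ranges over at most $2j-2$ dimensions.

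Summing over $s$ gives $\dim\mathcal F\le n(d-1)-j(d+1-2j)$. Thus
$$W\ge j(d+1-2j)\ge\frac{(d+1)^2}8-\frac12\ge\frac{d^2}8,$$
a contradiction. ∎

### 5.2 No Value Detects Degeneracy (Proof of Lemma 10)

We prove the following by induction on $t$: if $\psi$ is analytic and $\psi(m_{t-1},x_t)$ vanishes on $Z$ near $x^0$, then it vanishes on all inputs near $x^0$. Applied to $f$, this contradicts Definition 7.

Differentiate the identity $\psi(m_{t-1}(p),x_t(p))=0$ and apply (4) with $v=0$. The gradient of $\psi$ in its second argument is $c(-\theta',1)$, where $c\bar a_t\in N_{t-1}$.

The space $N_{t-1}$ does not depend on $a_t$, so Claim 18 gives $\bar a_t\notin N_{t-1}$ for a dense set of $p$. The gradient vanishes there, and by continuity it vanishes on $Z$ near $x^0$.

Repeating the argument, all derivatives of $\psi$ in its second argument vanish on $Z$. By analyticity, $\psi(m_{t-1}(p),y)=0$ for all $p$ near $p^0$ and all $y$ near $x^0_t$. This settles $t=1$. For $t>1$, fix $y$ and apply the induction hypothesis to $\psi(\psi_{t-1}(\cdot,\cdot),y)$. ∎

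## 6 Private Estimators Can Check Equations

*Proof of Lemma 13.* Suppose every tester of the stated form has advantage less than $\gamma=1/(10n)$.

We run the algorithm on samples from (1) with *offsets* $s_t\in\mathbb R^2$:
$$x_t=(a_t,\ \Theta a_t+\nu+\sigma(g_t+s_t)).$$
For an output $(\hat a,\hat b)$, define the residual $R=(\hat b-\Theta\hat a-\nu)/\sigma\in\mathbb R^2$. Its norm is at most the Mahalanobis error. For a unit vector $u$, let $E_u$ be the event that the algorithm does not fail and $|\langle u,R\rangle|\le\alpha$.

**Perpendicular changes are invisible.** Fix the offsets and an orthonormal pair $u,v$. We claim:

> $(*)$ Adding $\ell v$ to one offset, where $0<\ell\le10^5e^\varepsilon\alpha n$, changes $\Pr[E_u]$ by less than $\gamma$.

To see this, let a tester draw $\nu$, the vectors $g_t$, and $\phi\sim\mathcal N(0,I_k)$. It converts the equation $(a_t,b_t)$ into the record
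$$\big(a_t,\ \langle\phi,a_t\rangle u+b_tv+\nu+\sigma(g_t+s_t)\big).$$
This is our experiment with $\Theta=u\phi^T+v\theta^T$, which has the correct distribution. Adding $\tau=\sigma\ell$ to $b_i$ adds $\ell v$ to $s_i$. The tester can decide $E_u$ without knowing $\theta$, since $\sigma\langle u,R\rangle=\langle u,\hat b-\nu\rangle-\langle\phi,\hat a\rangle$. This proves $(*)$.

**Moving all records has a large effect.** Draw $u$ uniformly from the unit circle. Independently, draw $z$ uniformly from the disk of radius $B=100\alpha$. In experiment $H_i$, the first $i$ offsets equal $z$ and the others equal zero. Put $q_i=\Pr_{H_i}[E_u]$. Accuracy gives $q_0\ge0.6$.

Experiment $H_n$ replaces $\nu$ by $\nu+\sigma z$ in the data. This changes the law of $\nu$ by at most $\sigma B/2\le0.005$ in total variation. Up to that error, $R$ is distributed as the residual in $H_0$ plus an independent $z$. The density of $\langle u,z\rangle$ is at most $2/(\pi B)$, so
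$$q_n\le0.005+\frac{4\alpha}{\pi B}<0.02 .$$

**Moving one record has a small effect.** Let $v$ be $u$ rotated by a right angle, and set $K=600e^\varepsilon nB$ and $w=z+Kv$. The angle between $w$ and $v$ is at most $2B/K$. Choose a unit vector $u'\perp w$ within that angle of $u$.

Let $H'$ be $H_{i-1}$ with $w$ added to the $i$th offset. It is also $H_i$ with $Kv$ added to that offset. Since $K+B\le10^5e^\varepsilon\alpha n$, two applications of $(*)$ give
$$\big|\Pr_{H'}[E_u]-\Pr_{H_i}[E_u]\big|\le\gamma,\qquad\big|\Pr_{H'}[E_{u'}]-\Pr_{H_{i-1}}[E_{u'}]\big|\le\gamma.\tag{6}$$

In $H_{i-1}$, the direction $u$ is independent of $(R,z)$. For fixed $R$, the set of directions with $|\langle u,R\rangle|\le\alpha$ has at most four boundary points. The events $E_u$ and $E_{u'}$ can disagree only if $u$ is within angle $2B/K$ of one of them. This gives the first bound below, and privacy gives the second:
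$$\Pr_{H_{i-1}}[E_u\triangle E_{u'}]\le\frac{3B}K,\qquad\Pr_{H'}[E_u\triangle E_{u'}]\le e^\varepsilon\frac{3B}K+\delta.\tag{7}$$
Here privacy is applied with all randomness outside the algorithm fixed, so that the two data sets are adjacent.

By (6) and (7), $|q_i-q_{i-1}|\le2\gamma+\delta+0.01/n$. Summing over $i$ gives $q_0-q_n\le0.46$. But $q_0-q_n>0.58$, a contradiction. ∎

## 7 Checking an Equation Requires Quadratic Memory

Throughout this section the design is $\Sigma_0=I$, and $C$ denotes an absolute constant that may change from line to line. The altered equation can appear anywhere in the stream, and a tester may store it for later verification. We first treat the last position, and then reduce the general case to it.

### 7.1 Precision Grows Slowly

**Claim 19.** *Let $k\ge16$ and $\theta\sim\mathcal N(0,I_k)$. Suppose an $S$-bit streaming algorithm reads at most $n$ exact equations and outputs $\hat\theta$. Then, for all $r>0$,*
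$$\Pr[\|\hat\theta-\theta\|\le r]\le(Lr)^{k/2},\qquad L=\exp\big(C(1+n/k)(1+S/k^2)\big).$$

*Proof.* Fix the algorithm's random string. For a nonnegative function $F$ on $\mathbb R^k$, define
$$\|F\|_*=\sup_{c,\rho}\ \rho^{k/2}\cdot\big(\text{average of }F\text{ on the ball }B(c,\rho)\big).$$
The indicator of a ball of radius $r$ has norm at most $r^{k/2}$. We work backward through batches of $m=\lfloor k/8\rfloor$ equations, tracking the success probability from each state as a function of $\theta$.

Suppose $\|F_j\|_*\le1$ for each of the $2^S$ states $j$. Let $A\in\mathbb R^{m\times k}$ be standard Gaussian, and let $j(A,y)$ be any rule for choosing a state. We show that $F(\theta)=\mathbb E_A F_{j(A,A\theta)}(\theta)$ satisfies
$$\|F\|_*\le C^k2^{S/m}.\tag{8}$$

By translation and scaling, it suffices to bound $\int F\,d\pi$, where $\pi$ is uniform on the unit ball. The measure $\pi_j=F_j\pi$ has total mass at most $1$, and it gives each ball of radius $\rho$ mass at most $\rho^{k/2}$.

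Let $\varphi_j(A,\cdot)$ be the density of the image of $\pi_j$ under $A$. It is supported in a ball of radius $\|A\|$ in $\mathbb R^m$. Since $\mathbb E\|A\|^m\le(C\sqrt k)^m$, that ball has expected volume at most $C^k$. Hölder's inequality gives
$$\int F\,d\pi\le\mathbb E_A\!\int\max_j\varphi_j\,dy\le C^k\Big(\sum_j\mathbb E_A\!\int\varphi_j^m\,dy\Big)^{1/m}.\tag{9}$$

We bound each moment by
$$\mathbb E_A\!\int\varphi_j^m\,dy\le\int\prod_{l=2}^m\mathrm{dist}\big(\theta_l,\mathrm{aff}(\theta_1,\dots,\theta_{l-1})\big)^{-m}\,d\pi_j^{\otimes m}.\tag{10}$$
To verify (10), convolve $\varphi_j$ with a narrow probability density $\chi$ and expand the $m$th power. The resulting integrand is $\int\prod_l\chi(y-A\theta_l)\,dy$. This is a probability density evaluated at the Gaussian vector $(A(\theta_l-\theta_1))_{l\ge2}$, so its expectation is at most the maximum density of that vector. By the Gram determinant formula, this maximum is at most the product in (10). Fatou's lemma removes the convolution.

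Now let $E$ be an affine subspace of dimension at most $m$, and let $\rho\le1$. The part of the unit ball within distance $\rho$ of $E$ is covered by $(3/\rho)^m$ balls of radius $2\rho$. Its $\pi_j$-mass is thus at most $C^k\rho^{k/2-m}\le C^k\rho^{2m}$. Integrating over $\rho$ gives $\int\mathrm{dist}(\theta,E)^{-m}d\pi_j\le C^k$. So (10) is at most $C^{km}$, and (9) yields (8).

Apply (8) at most $\lceil n/m\rceil$ times. The success probability $F_0(\theta)$ from the initial state satisfies
$$\|F_0\|_*\le(C^k2^{S/m})^{\lceil n/m\rceil}r^{k/2}.$$
By Jensen's inequality, the standard Gaussian density is at most $\sqrt e$ times its convolution with $\pi$. Hence $\mathbb EF_0(\theta)\le\sqrt e\,\|F_0\|_*$, which proves the claim. ∎

### 7.2 The Last Equation Cannot Be Checked

The next argument is the classical Fourier method for random projections [Kau68].

**Claim 20.** *In the setting of Claim 19, let $M$ be the final state and let $(a,b)$ be a fresh exact equation. For every $h\in\mathbb R$, the total variation distance between $(M,a,b)$ and $(M,a,b+h)$ is at most $3\sqrt{kL^3|h|}$.*

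*Proof.* We may assume $0<|h|\le1/k$. Let $\tilde\theta$ be a conditionally independent copy of $\theta$ given $M$. It is a randomized estimate computed from $M$, so Claim 19 gives $\Pr[\|\theta-\tilde\theta\|\le r]\le(Lr)^4$. Hence $\mathbb E\|\theta-\tilde\theta\|^{-3}\le4L^3$.

Let $\varphi$ be the conditional density of $b$ given $(M,a)$, and let $\varphi_h$ be its translate by $h$. Averaging over $a$ shows that $\mathbb E|\hat\varphi(\xi)|^2=\mathbb Ee^{-\xi^2\|\theta-\tilde\theta\|^2/2}$. By Plancherel's theorem,
$$\mathbb E\|\varphi_h-\varphi\|_2^2\le\frac{h^2}{2\pi}\,\mathbb E\!\int\xi^2|\hat\varphi(\xi)|^2d\xi=\frac{h^2}{\sqrt{2\pi}}\,\mathbb E\|\theta-\tilde\theta\|^{-3}\le2h^2L^3 .$$

The total variation distance equals $\mathbb E\int(\varphi-\varphi_h)_+$. By Cauchy–Schwarz, the region $|b|\le1/|h|$ contributes at most $2\sqrt{L^3|h|}$. Since $\mathbb Eb^2=k$, the remaining region contributes at most $kh^2\le\sqrt{|h|}$. ∎

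### 7.3 Later Equations Do Not Help (Proof of Lemma 14)

Split the stream into $J=O(n/k)$ consecutive groups of at most $\lfloor k/2\rfloor$ equations. Let $L$ be the quantity in Claim 19 for dimension $k'=\lceil k/2\rceil$, and set
$$\lambda=\frac1{200^2n^6L^3},\qquad\rho_j=\lambda^{J+1-j}\quad(1\le j\le J+1).$$
For large $C_1$, the hypothesis of the lemma gives $\tau\le\rho_1$. Say that an equation in group $j$ is *blurred* if independent $\mathcal N(0,\rho_j^2)$ noise is added to its label.

**One step.** Let position $t$ be in group $j$, and suppose all later equations are blurred. Let $h$ be independent of everything else, with $\mathbb E|h|\le\rho_j$. We show that adding $h$ to $b_t$ changes the acceptance probability of any $S$-bit tester by at most $1/(40n^2)$.

Fix the tester's random string. Condition on all later vectors $a_s$, on the exact labels of the later equations in group $j$, and on the blurred labels of all later groups. Call this information $\mathcal D$, and let $A$ be the matrix of later vectors.

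Given $\mathcal D$, the vector $\theta$ is Gaussian on an affine subspace of dimension at least $k'$. Its inverse covariance on that subspace is at most $(1+\|A\|_F^2/\rho_{j+1}^2)I$. We can therefore write
$$\theta=\theta^0+\rho\,Q\vartheta,\qquad\rho=\frac{\rho_{j+1}}{1+\|A\|_F}.$$
Here $Q$ is a function of $\mathcal D$ with $k'$ orthonormal columns, and $\vartheta\sim\mathcal N(0,I_{k'})$ is independent of $(\mathcal D,\theta^0)$.

Also condition on $\theta^0$ and on the components of $a_1,\dots,a_t$ orthogonal to the range of $Q$. Each equation $s\le t$ is now a fixed function of $(Q^Ta_s,\langle\vartheta,Q^Ta_s\rangle)$, which is a standard Gaussian equation in $\vartheta$. The later equations are independent of $\vartheta$. Adding $h$ to $b_t$ amounts to adding $h/\rho$ to the last of the new labels.

By Claim 20 and Jensen's inequality, the acceptance probability changes by at most
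$$3\sqrt{kL^3\,\mathbb E(|h|/\rho)}\le3\sqrt{kL^3\lambda(1+\sqrt{nk})}\le5n\sqrt{L^3\lambda}=\frac1{40n^2}.$$

**Combining the steps.** In each of the two cases of Problem 12, blur equations $n,n-1,\dots,i+1$ in that order. The one-step bound applies in the altered case too, since a tester can add $\tau$ to $b_i$ itself. One more step, with $t=i$ and $h=\tau$, compares the two blurred streams. There are fewer than $2n$ steps in total, so the advantage is at most $1/(20n)$. ∎

## Appendix A Preliminaries

Logarithms are natural, and $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $d$. We use the following known results.

**Fact 21 (see [BCR98]).** A subset of $\mathbb R^N$ defined by a first-order formula in polynomial inequalities is semialgebraic. A semialgebraic set of positive measure has nonempty interior. The Nash germs at a point form an integral domain that is algebraic over the polynomial ring. Partial derivatives of Nash germs, and their restrictions to coordinate hyperplanes, are Nash.

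**Fact 22 (Bini; see [BCS97, Chapters 15 and 20]).** In a fixed format, the complex tensors of border rank at most $r$ form the zero set of finitely many polynomials with rational coefficients. These polynomials vanish on all tensors of rank at most $r$ over every field of characteristic zero. If $m\times m$ matrix multiplication has border rank at most $r$, then $m^\omega\le r$. The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$.

**Fact 23 ([BHS23, Main Theorem]).** Let $0<\varepsilon<1$ and $0<\delta\le\varepsilon/10$. There is an $(\varepsilon,\delta)$-private algorithm with the following guarantee. Given
$$N\ge C\,\frac{\log(1/\delta)}\varepsilon\Big(d+\log\frac{\log(1/\delta)}\varepsilon\Big)$$
samples from a nonsingular Gaussian, with probability at least $0.9$ its error is
$$O\Big(\sqrt{d/N}+\frac{(d+\log N)\sqrt{\log(1/\delta)}}{\varepsilon N}\Big).$$
It uses three products of matrices of size at most $N\times d$, one inversion of a $d\times d$ covariance matrix, and $\tilde O(Nd/\varepsilon)$ further operations.
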